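# When Is Irreversible Conversion Gradual? Exercise Boundaries in Incomplete Diffusion Markets

Claude

*Autonomous unpublished manuscript*

An investor holds a divisible asset that can be converted, irreversibly, before a fixed date. She also trades in an incomplete market driven by any number of nondegenerate diffusion factors. Coefficients are bounded and smooth, payoffs are bounded, and absolute risk aversion is bounded above and away from zero. We show that if the payment made on conversion can be hedged, and the cost of delay is nondegenerate, then the exercise boundary can jump only at limits of states from which the gain from waiting can be *replicated*. If there are no such states, no optimal policy converts a block between the initial date and maturity. For exponential utility, the boundary is also continuous wherever the payment cannot be hedged. As an application, we exhibit a class of stochastic volatility models in which an American put on a traded stock is exercised gradually, for every utility function of the above type. Journal of Economic Literature Classification Numbers: C61, G13, Q30.

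## 1. INTRODUCTION

In this paper we ask when an irreversible conversion should be carried out in blocks. The question comes from Scheinkman and Zariphopoulou [18]. They solve a many-period version of the environmental problem of Arrow and Fisher [1], and find that a risk averse planner who cannot trade develops the environment a little at a time. In a complete market, by contrast, an American option is exercised all at once. They close by observing that models of incomplete markets usually impose a single date of conversion, although nothing suggests that this is optimal.

We answer their question for a class of markets with a finite horizon, dynamic hedging and any number of factors. We assume that the factors follow a uniformly elliptic diffusion with bounded smooth coefficients, that payoffs are bounded, and that absolute risk aversion lies between two positive constants. The *exercise boundary* $\psi$ gives the amount that the investor wishes to keep, as a function of time, wealth and the factors. Theorem 4.1 makes two statements about it.

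* Suppose that the payment made on conversion is fixed, or more generally can be hedged, and that the cost of delay and its gradient do not both vanish. Then $\psi$ can be discontinuous only at limits of *spanned states*. These are states from which waiting has a positive value and its payoff can be replicated exactly (Definition 3.1). The notion does not involve preferences.
* If utility is exponential, $\psi$ is continuous wherever the payment carries unhedgeable risk.

When these statements cover all the states at which conversion can occur, the amount kept is a running minimum of $\psi$, and no block is converted between the initial date and maturity (Theorem 5.1). We check this for an environment whose benefits are not traded. We also check it for an American put, when the interest rate is positive and the volatility is a bounded, strictly increasing function of an untraded factor. In both cases, imposing a single date strictly lowers the value of the problem, apart from trivial situations in which everything is converted immediately or nothing ever is.

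Fractional exercise has been studied mainly for options on one untraded asset. Rogers and Scheinkman [17] formulate the continuous exercise model, and Grasselli and Henderson [6] show that risk aversion spreads exercise over many prices. The closest results are those of Henderson and Hobson [7], who solve a one-dimensional problem explicitly and find continuous exercise after an initial block, and of Qin, Chen, Lai and Yu [16], who prove regularity of the boundary in a perpetual one-dimensional model. Bayraktar and Zhou [2] develop the duality theory of divisible American claims in discrete time. Work on indifference prices, including the case of stochastic volatility, generally assumes a single date ([12], [13], [14]).

In several dimensions, regularity of the boundary in singular control has been obtained from curvature assumptions on the running payoff or the Hamiltonian. See Soner and Shreve [19], Chen and Qian [4], and Jeon, Kim, Park and Reppen [9]. That route is closed here. When the payment can be hedged, the Hamiltonian is *linear* in the amount held, just as in a complete market. The cause of gradual conversion therefore lies away from the boundary.

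Our argument runs as follows. At distance $\delta$ from a jump of $\psi$, keeping the block is worth $O(\delta^2)$. We show that, from a suitable such point, part of the block survives a journey of fixed length with probability much larger than $\delta^2$. Any unhedgeable risk at the end of the journey would then cost more than the block is worth. The two estimates involved adapt Caffarelli's nondegeneracy argument [3] and Widman's hole-filling device [20] to optimal trajectories. They use no information on the shape of the boundary.

## 2. THE MODEL

Let $W$ be an $n$-dimensional Brownian motion on the canonical space, started at the initial date $t<T$, with its augmented filtration $\mathcal F_s$. We write $E_s$ for conditional expectation. The factors satisfy

$$dY_s=b(s,Y_s)\,ds+\sigma(s,Y_s)\,dW_s,\qquad Y_t=y\in\mathbb R^n, \tag{1}$$

and have generator $\mathcal A$. We allow $t\in(-1,T)$, so that $0$ is an interior date. All amounts are discounted.

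The traded risks form a subspace $H\subset\mathbb R^n$, and $v^\perp$ denotes the component of $v$ orthogonal to $H$. The market price of risk is $\lambda(s,y)\in H$. With $dW^\lambda=\lambda\,ds+dW$, an $H$-valued portfolio $\pi$ gains $\int\pi\cdot dW^\lambda$.

The investor starts with $q\in[0,1]$ unconverted units. While she holds $q_s$ units, her income flow is $e(s,Y_s)+q_sk(s,Y_s)$. Each unit converted at $s$ pays $g(s,Y_s)$, and each unit left at $T$ pays $g(T,Y_T)+h(Y_T)$. The following assumptions hold throughout.

**(A1)** The functions $b,\sigma,\lambda,e,k,g$ and their derivatives of each order are bounded on $[-1,T]\times\mathbb R^n$, and $\sigma\sigma^\top$ is uniformly positive definite. The function $h\ge0$ is bounded, Lipschitz and semiconvex.

**(A2)** The utility function $U\in C^2(\mathbb R)$ satisfies $U'>0$ and $0<\gamma_0\le -U''/U'\le\gamma_1$.

We normalize $U(\infty)=0$. Then $U<0$ and $\gamma_0\le U'/|U|\le\gamma_1$.

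A *policy* consists of a progressive $H$-valued process $\pi$ with $E\int_t^T|\pi|^2ds<\infty$, and an adapted, right-continuous, non-increasing process $q_s\in[0,q]$, $t\le s<T$. We set $q_{t-}=q$ and $q_T=q_{T-}$. Let

$$R_s=g(s,Y_s)-g(t,y)+\int_t^sk\,du,\qquad \hat R_s=R_s+h(Y_T)1_{\{s=T\}}.$$

Thus $\hat R_s$ is the gain from keeping one unit until $s$. Let $z$ be initial cash plus $qg(t,y)$. Integrating by parts, we find that terminal wealth is

$$\Xi=Z_T+q_Th(Y_T),\qquad Z_s=z+\int_t^s\pi\cdot dW^\lambda+\int_t^se\,du+\int_t^sq_u\,dR_u. \tag{2}$$

If $\tau_a=\inf\{s:q_s\le a\}\wedge T$, then

$$\int_t^Tq_s\,dR_s+q_Th(Y_T)=\int_0^q\hat R_{\tau_a}\,da. \tag{3}$$

Since $R$ is bounded and $q_s$ is monotone, there is a constant $C_0$ such that, for all policies and stopping times $\tau$,

$$\Big|\Xi-Z_\tau-\int_\tau^T\pi\cdot dW^\lambda\Big|\le C_0. \tag{4}$$

We write $x=(z,y)$, $\xi=(t,z,y)$ and $\xi_s=(s,Z_s,Y_s)$. The *value function* is

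$$F(\xi,q)=\sup EU(\Xi). \tag{5}$$

It is concave in $(z,q)$ and non-decreasing in $q$. By (4), for any $q,q'$ and any $\ell\ge2C_0$,

$$|F(t,z+\ell,y,q')|\le e^{-\gamma_0(\ell-2C_0)}|F(t,z,y,q)|. \tag{6}$$

Call a policy *tame* if $E_sU(\Xi)\ge U(Z_s-C_0)$ for all $s$. Below, $C$ and $\kappa$ are positive constants that may change from line to line. They are locally uniform in $\xi$ and uniform in $q$.

**PROPOSITION 2.1.** *(i) Every policy is weakly dominated by a tame one with the same $(q_s)$. An optimal policy exists, and every optimal policy is tame.*

*(ii) There is $p>1$ such that all tame policies satisfy $E\exp(\kappa\int|\pi|^2ds)\le C$ and $E[U'(\Xi)^p]\le C$.*

*(iii) $F$ is locally Lipschitz. It is locally semiconvex in $\xi$, uniformly in $q$.*

*Proof:* See Appendix A.

We shall use the dynamic programming principle in the following form.

**THEOREM 2.1.** *If $EU(\Xi)>-\infty$, then $F(\xi_s,q_s)$, $t\le s<T$, is a supermartingale. For an optimal policy it equals the continuous martingale $E_sU(\Xi)$, and $F(\xi_s,q_s)=F(\xi_s,q_{s-})$.*

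*Proof:* The argument is standard (*cf.* [5]). Given $\mathcal F_s$, the remainder of a policy is a policy for the current state, so $E_sU(\Xi)\le F(\xi_s,q_s)$. By Appendix A, a policy that is optimal at one state yields nearly optimal policies at all nearby states. Pasting these along a countable partition gives $EF(\xi_s,q_s)\le F(\xi,q)$. The conditional form of this inequality is the supermartingale property. For an optimal policy both inequalities are equalities. Finally, Brownian martingales are continuous. ∎

Define

$$\eta=(\sigma^\top D_yg)^\perp,\qquad c=\lambda\cdot\sigma^\top D_yg-g_t-\mathcal Ag-k. \tag{7}$$

Here $\eta$ is the unhedgeable risk in the payment, and $c$ is the *cost of delay*. In terms of the total traded exposure $\alpha_s=\pi_s+q_s(\sigma^\top D_yg-\eta)\in H$,

$$dZ_s=(\alpha_s\cdot\lambda+e-q_sc)\,ds+(\alpha_s+q_s\eta)\cdot dW_s. \tag{8}$$

The corresponding operator is

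$$\begin{aligned}\mathcal L^{\alpha,q}\phi={}&\phi_t+\mathcal A\phi+(\alpha\cdot\lambda+e-qc)\phi_z\\&+(\alpha+q\eta)\cdot\sigma^\top D_y\phi_z+\tfrac12(|\alpha|^2+q^2|\eta|^2)\phi_{zz}.\end{aligned} \tag{9}$$

Formally, $F$ solves $\min\{-\sup_\alpha\mathcal L^{\alpha,q}F,\;F_q\}=0$. The *exercise boundary* is

$$\psi(\xi)=\min\{q\in[0,1]:F(\xi,q)=F(\xi,1)\}. \tag{10}$$

It is lower semicontinuous, because $F$ is continuous.

## 3. SPANNED STATES AND REGULARITY OF THE VALUE FUNCTION

Let $\mathcal M$ be the set of equivalent measures under which $\int\pi\cdot dW^\lambda$ is a martingale for every bounded $H$-valued $\pi$. For $Q\in\mathcal M$, the value of waiting is $w^Q=\sup_\tau E^Q\hat R_\tau$.

**DEFINITION 3.1.** The state $(t,y)$ is *spanned* if there are $Q\in\mathcal M$ with $w^Q>0$, a stopping time $\tau$, and an $H$-valued portfolio $\zeta$ with bounded gains process, such that

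$$\hat R_\tau=w^Q+\int_t^\tau\zeta\cdot dW^\lambda. \tag{11}$$

*Remark 3.1.* Taking expectations in (11) gives $w^{Q'}\ge w^Q$ for every $Q'\in\mathcal M$. At a spanned state, therefore, the lower arbitrage bound $\inf_{Q'}w^{Q'}$ is positive and attained. This gives a practical way of showing that no state is spanned.

Fix an optimal policy from $(\xi,q)$. Put $m=EU'(\Xi)$ and $dQ=m^{-1}U'(\Xi)\,dP$. By Proposition 2.1(ii), we may differentiate expected utility along bounded perturbations of $\pi$, and this gives $Q\in\mathcal M$.

Let $W^Q$ be the $Q$-Brownian motion given by Girsanov's theorem. Its $H$-component is that of $W^\lambda$. The Snell envelope of $\hat R$ under $Q$ is bounded, and has the Doob–Meyer decomposition

$$J_s=w^Q+\int_t^s\zeta\cdot dW^Q-A_s. \tag{12}$$

Set $w_s=J_s-\hat R_s\ge0$, so that $w_t=w^Q$.

**LEMMA 3.1.** *For almost every $a\in(0,q)$ we have $w_{\tau_a}=A_{\tau_a}=0$. Moreover,*

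$$\Xi=z+\int_t^Te\,ds+qw_t+\int_t^T(\pi_s+q_s\zeta_s)\cdot dW^Q. \tag{13}$$

*Let $\Xi'$ be the terminal wealth of a tame policy from $(t,z',y,q')$. Put $D=\Xi-\Xi'$ and $\Delta=z-z'+(q-q')w_t$. Then*

$$E^QD\ge\Delta,\qquad F(\xi,q)-EU(\Xi')\ge m\,E^Q\big[D+\tfrac{\gamma_0}2(D^+)^2\big]. \tag{14}$$

*Proof:* Move $(q_s)$ towards $q1_{\{s<\tau\}}$, where $\tau$ is any stopping time. The first order condition and (3) give $\int_0^qE^Q\hat R_{\tau_a}da\ge qE^Q\hat R_\tau$. Hence almost every $\tau_a$ attains $w^Q$, which is the first assertion. Then (13) follows from (3) and (12).

The trading gains of tame policies are square integrable $Q$-martingales, by Proposition 2.1(ii). Applying (3) to the second policy, we get $E^QD\ge\Delta$. The last inequality is Taylor's formula, since $-U''\ge\gamma_0U'(\Xi)$ to the left of $\Xi$. ∎

By Jensen's inequality, (14) implies

$$F(t,z',y,q')\le F(\xi,q)-m\Delta-\tfrac{\gamma_0}2m(\Delta^+)^2. \tag{15}$$

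*Remark 3.2.* If $\psi(\xi)<1$, an optimal policy from $(\xi,\psi(\xi))$ is also optimal from $(\xi,1)$. It has $q_t=\psi(\xi)$, and Lemma 3.1 gives $w_t=0$.

*Remark 3.3.* Given $\mathcal F_s$, the remainder of an optimal policy is optimal, with pricing measure $Q(\cdot\mid\mathcal F_s)$. Its value of waiting is at most $w_s$ by (12), and equals $w_s$ if $q_s>0$ by Lemma 3.1. Hence (15) and right-continuity give, for all $s<T$,

$$F(\xi_s,1)-F(\xi_s,q_s)\le w_s\,E_sU'(\Xi). \tag{16}$$

In particular, $w_s=0$ implies $\psi(\xi_s)\le q_s$.

The next lemma connects flat pieces of the value function with replication.

**LEMMA 3.2.** *Suppose that $q>q'$ and that $F(t,\cdot,y,\cdot)$ is affine on the segment from $(z,q)$ to $(z',q')$. Then the optimal terminal wealths at the two ends coincide, and $z'-z=(q-q')w_t$. If $z'>z$, the state $(t,y)$ is spanned.*

*Proof:* The average of the two optimal policies is a policy for the midpoint. Strict concavity of $U$ gives $\Xi=\Xi'$. The two policies therefore have the same $Q$, $w$ and $\zeta$. Comparing their representations (13), we obtain

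$$z+qw_t=z'+q'w_t,\qquad (q_s-q_s')\zeta_s^\perp=0\quad\text{a.e.}$$

If $z'>z$, then $w_t>0$. Let $\tau^*>t$ be the first zero of $w$. By Lemma 3.1, neither policy converts before $\tau^*$, and $A_{\tau^*}=0$. Thus $\zeta\in H$ on $[t,\tau^*]$, and (12) at $\tau^*$ is (11). ∎

We now deduce regularity from semiconvexity, following the method of Krylov [11].

**PROPOSITION 3.1.** *The gradient $D_xF$ is continuous in $(\xi,q)$, and locally Lipschitz in $x$, uniformly in $q$. For each $q$, almost everywhere,*

$$F_z\ge\kappa,\qquad F_{zz}\le-\kappa,\qquad \mathcal L^{\alpha,q}F(\cdot,q)\le0\quad\text{for all }\alpha\in H. \tag{17}$$

*Proof:* Apply Theorem 2.1 with constant $\alpha$ and $q$. It shows that $\mathcal L^{\alpha,q}F(\cdot,q)\le0$ in the viscosity sense. For a linear, possibly degenerate, elliptic operator with smooth coefficients, a continuous viscosity supersolution is a supersolution in distributions [8].

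Take $\alpha=0$, and let $\Sigma$ be the covariance matrix of $(Z,Y)$. The first derivatives of $F$ are locally bounded, so $\operatorname{tr}(\Sigma D_x^2F)\le C$. Since $F_{zz}\le0$, this remains true when $1$ is added to the $zz$ entry of $\Sigma$. The resulting matrix is uniformly positive definite. By semiconvexity, $D_x^2F+CI$ is a positive semidefinite measure. It follows that $D_x^2F$ is locally bounded.

This bound and the continuity of $F$ give the claims on $D_xF$. The operator inequality then holds almost everywhere. Finally, (15) with $q'=q$ gives $F_z=m\ge\gamma_0|F|>0$ and $F_{zz}\le-\gamma_0F_z$. ∎

*Remark 3.4.* Along an optimal policy, the $H^\perp$-component of the integrand of the martingale $F(\xi_s,q_s)$ is

$$(\sigma^\top D_yF)^\perp+q_s\eta F_z. \tag{18}$$

To see this, compute its covariation with $W$ by Riemann sums. The increments due to $(s,q_s)$ have bounded total variation and contribute nothing, and $D_xF$ is continuous.

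## 4. THE EXERCISE BOUNDARY

We consider three alternative conditions at a state $(t_0,y_0)$.

**(N1)** $\eta(t_0,y_0)=0$ and $c(t_0,y_0)\ne0$.

**(N2)** $\eta\equiv0$ and $D_yc(t_0,y_0)\ne0$.

**(N3)** $\eta(t_0,y_0)\neq0$ and $U(z)=-e^{-\gamma z}$.

**THEOREM 4.1.** *Assume (A1) and (A2), and let $\xi_0=(t_0,z_0,y_0)$ with $t_0<T$.*

*(i) Under (N1) or (N2), either $\psi$ is continuous at $\xi_0$, or $(t_0,y_0)$ is a limit of spanned states.*

*(ii) Under (N3), $\psi$ is continuous at $\xi_0$.*

*Remark 4.1.* Replicable claims must be excepted. Suppose that the integrand $\zeta$ in (12) is $H$-valued for some $Q\in\mathcal M$. Then the right side of (3) is at most $qw^Q+\int q_s\zeta\cdot dW^\lambda$, with equality when everything is converted at a $Q$-optimal stopping time. A single date is then optimal for every $U$.

*Remark 4.2.* Some condition on $c$ is also needed. Take $n=1$, $H=\{0\}$, $g=h=0$ and $k=(t_0-t)f(y)$, with $f$ positive and strictly increasing. Converting everything at $t_0$ is optimal path by path, so $\psi=1_{\{t<t_0\}}$. Yet no state is spanned, since the lower bound $\frac12(t_0-t)^2\inf f$ is not attained for $t<t_0$.

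We use the parabolic distance given by $\|(t,x)\|=(|t|+|x|^2)^{1/2}$. The closed ball of radius $\varrho$ around $\xi_0$ is denoted by $B_\varrho$. We take $\varrho$ small enough that all its dates lie in $(-1,T)$.

### 4.1. The cost of delay

Define, almost everywhere,

$$\beta(\xi,a)=\big[cF_z-\eta\cdot\sigma^\top D_yF_z-a|\eta|^2F_{zz}\big](\xi,a).$$

By (9) and (17), for $q\ge a$ and $\alpha\in H$,

$$\mathcal L^{\alpha,q}F(\cdot,a)\le-(q-a)\beta(\cdot,a). \tag{19}$$

**LEMMA 4.1.** *Assume one of (N1)–(N3), and let $\psi(\xi_0)<a\le1$. Then $\beta(\cdot,a)\ge\kappa>0$ almost everywhere near $\xi_0$. Under (N1) or (N2), $c(t_0,y_0)>0$.*

*Proof:* Take an optimal policy from $(\xi_0,\psi(\xi_0))$, and let $\bar R=\int(-c\,ds+\eta\cdot dW)$. The difference $R-\bar R$ is a trading gain with bounded integrand. By Remark 3.2,

$$E^Q\bar R_\tau\le0\quad\text{for all stopping times }\tau<T. \tag{20}$$

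The density process of $Q$ tends to $1$ in $L^p$ as $s\downarrow t_0$. Let $p'$ be the conjugate exponent.

Assume (N1), and take $\tau=t_0+\delta$. The integral $\int_{t_0}^\tau\eta\cdot dW$ has mean zero under $P$ and is $O(\delta)$ in $L^{p'}$. Hence $E^Q\bar R_\tau=-c(t_0,y_0)\delta+o(\delta)$, and (20) gives $c(t_0,y_0)>0$. The claim follows from $\beta\ge cF_z-C|\eta|$.

Assume (N2). By the previous case, it suffices to exclude $c(t_0,y_0)=0$. Put $v=\sigma^\top D_yc(t_0,y_0)\ne0$. If $c(t_0,y_0)=0$, then

$$c(s,Y_s)=v\cdot(W_s-W_{t_0})+O(s-t_0)\quad\text{in }L^{p'}.$$

Let $\tau=t_0+2\delta$ if $v\cdot(W_{t_0+\delta}-W_{t_0})<0$, and $\tau=t_0+\delta$ otherwise. Then $E\bar R_\tau=\kappa\delta^{3/2}+O(\delta^2)$, and $\bar R_\tau=O(\delta^{3/2})$ in $L^{p'}$. So $E^Q\bar R_\tau>0$ for small $\delta$, contrary to (20).

Assume (N3). Now $F_z=-\gamma F$, so

$$\beta=cF_z+\gamma\,\eta\cdot\sigma^\top D_yF+a\gamma|\eta|^2F_z$$

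is continuous. Put $M_s=E_sU'(\Xi)=-\gamma F(\xi_s,q_s)$. By (18), the drift of $M\bar R$ is $-\beta(\xi_s,q_s)$. Since $q_s\to\psi(\xi_0)$ as $s\downarrow t_0$, (20) forces $\beta(\xi_0,\psi(\xi_0))\ge0$.

The non-negative function $F(\cdot,a)-F(\cdot,\psi(\xi_0))$ vanishes at $\xi_0$, and hence so does its gradient in $x$. Therefore $\beta(\xi_0,a)\ge(a-\psi(\xi_0))\gamma|\eta|^2F_z>0$. ∎

Along an optimal policy, the units held in excess of $a$ are worth

$$V^a_s=F(\xi_s,q_s)-F(\xi_s,q_s\wedge a).$$

Holding these units is costly, and the state needs time to move. Their value must therefore grow with the distance travelled.

**LEMMA 4.2.** *Under the assumptions of Lemma 4.1, there are $\varrho,\kappa>0$, depending on $a$ and $\xi_0$, with the following property. For every optimal policy starting in $B_\varrho$, and all stopping times $\tau\le\tau'$ up to which $\xi_s$ stays in $B_\varrho$,*

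$$EV^a_{\tau'}-EV^a_\tau\ \ge\ \kappa\,E\big[(q_{\tau'}-a)^+\,\|\xi_{\tau'}-\xi_\tau\|^2\big]. \tag{21}$$

*Proof:* We may assume that the initial holding exceeds $a$. Let $\phi=F(\cdot,a)$ and $u_s=(q_s-a)^+$.

Near $\xi_0$, and for $a\le q\le1$, we have $\mathcal L^{\alpha,q}\phi\le-\kappa(q-a)$ by (19). We also have $\mathcal L^{\alpha,q}\phi\le C-\kappa|\alpha|^2$ by Proposition 3.1. Using the first bound for small $|\alpha|$ and the second for large $|\alpha|$, we obtain

$$\mathcal L^{\alpha,q}\phi\le-\kappa(q-a)(1+|\alpha|^2)\quad\text{a.e.}$$

All the derivatives of $\phi$ in (9) are bounded, and the coefficients are Lipschitz in $\xi$. A mollification of $\phi$ at scale $\epsilon$ therefore satisfies the same inequality at every point of a smaller ball $B_\varrho$, up to an error $C\epsilon(1+|\alpha|^2)$. Apply Itô's formula and let $\epsilon\to0$. This gives

$$E\phi(\xi_{\tau'\wedge\tau_a})-E\phi(\xi_{\tau\wedge\tau_a})\le-\kappa E\int_\tau^{\tau'}u_s(1+|\alpha_s|^2)\,ds.$$

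At $s=\tau_a<T$ we have $q_s\le a\le q_{s-}$, so $F(\xi_s,q_s)=\phi(\xi_s)$ by Theorem 2.1. Thus $V^a$ is the process $F(\xi_s,q_s)-\phi(\xi_s)$ stopped at $\tau_a$. Its first term is a martingale, and hence

$$EV^a_{\tau'}-EV^a_\tau\ge\kappa E\int_\tau^{\tau'}u_s(1+|\alpha_s|^2)\,ds. \tag{22}$$

By (1) and (8), the process $\|\xi_s-\xi_\tau\|^2$, $s\ge\tau$, has drift at most $C(1+|\alpha_s|^2)$ in $B_\varrho$. It is non-negative and starts at zero, while $u$ is non-increasing. Integration by parts gives

$$E\big[u_{\tau'}\|\xi_{\tau'}-\xi_\tau\|^2\big]\le CE\int_\tau^{\tau'}u_s(1+|\alpha_s|^2)\,ds.$$

Together with (22), this proves (21). ∎

### 4.2. Continuity of the exercise boundary

*Proof of Theorem 4.1:* Suppose that $\psi$ is discontinuous at $\xi_0$. By lower semicontinuity we can choose

$$a_0=\psi(\xi_0)<a_1<a_2<\limsup_{\xi\to\xi_0}\psi(\xi).$$

Fix any $\varrho$ so small that (21) holds in $B_\varrho$ for both $a_1$ and $a_2$. We shall find a spanned state on the boundary of this ball.

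The non-negative function $F(\cdot,1)-F(\cdot,a_0)$ vanishes at $\xi_0$. It is Lipschitz in $t$ and has a Lipschitz gradient in $x$. Hence, in $B_\varrho$,

$$F(\xi,1)-F(\xi,a_0)\le C\|\xi-\xi_0\|^2. \tag{23}$$

By concavity, for $q\ge a_1$,

$$F(\xi,q)-F(\xi,a_1)\le(q-a_1)\frac{F(\xi,a_1)-F(\xi,a_0)}{a_1-a_0}\le C(q-a_1)\|\xi-\xi_0\|^2. \tag{24}$$

Let $\delta=2^{-N}\varrho$ with $N\ge1$. The constants below do not depend on $N$.

*Step 1: a starting point.* Choose $\xi\in B_{\delta/2}$ with $\psi(\xi)>a_2$. Run an optimal policy from $(\xi,1)$ until the first time $\tau$ at which $\|\xi_\tau-\xi_0\|=\delta$. The initial value of $V^{a_2}$ is $F(\xi,1)-F(\xi,a_2)>0$. So (21) gives

$$E\big[V^{a_2}_\tau-\tfrac14\kappa\delta^2(q_\tau-a_2)^+\big]>0.$$

Choose an outcome at which the bracket is positive, and let $\bar\xi$ be the value of $\xi_\tau$ there. At this outcome $q_\tau>a_2$, and the average slope of $F(\bar\xi,\cdot)$ on $[a_2,q_\tau]$ exceeds $\kappa\delta^2/4$. By concavity the same is true on $[a_1,a_2]$. Thus, with a new $\kappa$,

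$$\|\bar\xi-\xi_0\|=\delta,\qquad F(\bar\xi,1)-F(\bar\xi,a_1)\ge\kappa\delta^2. \tag{25}$$

*Step 2: growth across scales.* Run an optimal policy from $(\bar\xi,1)$. Write $V=V^{a_1}$ and $u_s=(q_s-a_1)^+$. For $0\le j\le N$, let $T_j$ be the first time at which $\|\xi_s-\xi_0\|=2^j\delta$, and put $\mu_j=EV_{T_j}$. Using (21) and then (24),

$$\mu_{j+1}-\mu_j\ \ge\ \kappa\,4^j\delta^2\,Eu_{T_{j+1}}\ \ge\ \epsilon\,\mu_{j+1},$$

where $\epsilon>0$ depends on neither $j$ nor $N$. By (25),

$$\mu_N\ge(1+\epsilon)^N\mu_0\ge\kappa(1+\epsilon)^N\delta^2. \tag{26}$$

*Step 3: survival.* Let $\tau=T_N$. Applying (21) between $T_0$ and $\tau$ gives $\mu_N\ge2\kappa_1Eu_\tau$, where $\kappa_1=\kappa\varrho^2/8$. Define the event $\Gamma=\{V_\tau>\kappa_1u_\tau\}$. Its complement contributes at most $\mu_N/2$ to $EV_\tau$. Since $V_\tau\le C$, (26) yields

$$P(\Gamma)\ge\kappa(1+\epsilon)^N\delta^2. \tag{27}$$

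On $\Gamma$ we have, by (24),

$$q_\tau>a_1,\qquad F(\xi_\tau,a_1)-F(\xi_\tau,a_0)\ge\kappa_1(a_1-a_0). \tag{28}$$

*Step 4: comparison with a smaller holding.* Let $(Z'_s,q'_s)$ be an optimal trajectory from $(\bar\xi,a_0)$, driven by the same Brownian motion. Consider the concavity gap

$$G=F\Big(\tau,\frac{Z_\tau+Z'_\tau}2,Y_\tau,\frac{q_\tau+q'_\tau}2\Big)-\frac{F(\tau,Z_\tau,Y_\tau,q_\tau)+F(\tau,Z'_\tau,Y_\tau,q'_\tau)}2\ \ge0.$$

The average of the two policies is a policy from $(\bar\xi,1)$. By Theorem 2.1 and (23),

$$EG\le\tfrac12\big[F(\bar\xi,1)-F(\bar\xi,a_0)\big]\le C\delta^2.$$

In view of (27), there is an outcome in $\Gamma$ at which $G\le C(1+\epsilon)^{-N}$. Choose one such outcome for each $N$.

The corresponding values of $Z'_\tau$ are bounded. Indeed, if $|Z_\tau-Z'_\tau|$ exceeds a fixed constant, (6) shows that $|F|$ at the midpoint is at most a quarter of $|F|$ at the end with less wealth. Then $G\ge\frac14|F(\xi_\tau,q_\tau)|\ge\kappa$, which is false for large $N$.

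Pass to a convergent subsequence as $N\to\infty$. We obtain $\xi^*=(t^*,z^*,y^*)$ with $\|\xi^*-\xi_0\|=\varrho$, a wealth $z'$, and holdings $q^*\ge a_1$ and $q'\le a_0$, for which the gap is zero. So $F(t^*,\cdot,y^*,\cdot)$ is affine between $(z^*,q^*)$ and $(z',q')$. By Lemma 3.2, its values at the two ends are equal. Using (28),

$$F(t^*,z',y^*,a_0)\ge F(t^*,z',y^*,q')=F(\xi^*,q^*)>F(\xi^*,a_0).$$

Hence $z'>z^*$, and $(t^*,y^*)$ is spanned by Lemma 3.2. Since $\varrho$ can be arbitrarily small, this proves (i).

*Step 5: the case (N3).* Write $F=-\exp(-\gamma(z+\varphi(t,y,q)))$. Apply Lemma 3.2 to the part of the segment of Step 4 that lies between the holdings $a_1$ and $a_0$. The two optimal policies generate the same martingale $E_sU(\Xi)$, and neither converts before $\tau^*>t^*$. Equate the two expressions (18), let $s\downarrow t^*$, and divide by the common value of $F_z$. This gives

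$$(a_1-a_0)\,\eta=-\big(\sigma^\top D_y[\varphi(\cdot,a_1)-\varphi(\cdot,a_0)]\big)^\perp\quad\text{at }(t^*,y^*).$$

Let $\varrho\to0$. The function in square brackets is non-negative and vanishes at $(t_0,y_0)$, so its gradient vanishes there. Thus $\eta(t_0,y_0)=0$, contrary to (N3). This proves (ii). ∎

## 5. THE OPTIMAL POLICY AND CONCLUSION

We now describe the optimal policy and give three applications. The proofs are in Appendix B.

**THEOREM 5.1.** *Assume (A1) and (A2). Suppose that at every $(t_0,z_0,y_0)$ where $\psi<1$, either (N3) holds, or one of (N1), (N2) holds and $(t_0,y_0)$ is not a limit of spanned states.*

*(i) The boundary $\psi$ is continuous, and every optimal policy from $(\xi,q)$ satisfies*

$$q_s=\min\Big\{q,\ \min_{t\le u\le s}\psi(u,Z_u,Y_u)\Big\},\qquad t\le s<T. \tag{29}$$

*In particular, no block is converted during $(t,T)$.*

*(ii) Suppose in addition that $\eta\equiv0$, that no state is spanned, and that an optimal policy converts during $(t,T)$ with positive probability. Then the supremum of expected utility over single-date policies $q_s=q1_{\{s<\tau\}}$ is strictly less than $F(\xi,q)$.*

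In the first two applications $n=2$ and $H=\mathbb R\times\{0\}$. The untraded factor satisfies

$$dY^2=b_2(s,Y)\,ds+\sigma_2\big(\rho\,dW^1+\sqrt{1-\rho^2}\,dW^2\big),$$

with constants $\sigma_2>0$ and $|\rho|<1$. The interest rate is $r>0$, and $U$ is any function satisfying (A2).

**PROPERTY 5.1 (an untraded environment).** *Let $dY^1=b_1ds+\sigma_1dW^1$, with $b_1$, $\sigma_1>0$ and $\lambda$ constant. Let developed and preserved land yield the flows $f_1(Y^1)$ and $f_2(Y^2)$, where the $f_i$ and their derivatives are bounded and $f_i'>0$. Then (29) holds. If $q>0$, $\psi(\xi)>0$ and $\sup f_1>\inf f_2$, imposing a single date of development strictly lowers the value.*

**PROPERTY 5.2 (the American put under stochastic volatility).** *Let the discounted stock price $S=e^{Y^1}$ satisfy $dS/S=\nu(Y^2)(\lambda_1ds+dW^1)$. Assume that $\nu$ and its derivatives are bounded, that $\nu$ is strictly increasing, and that $\inf\nu>0$. Then (29) holds for a holder of American puts with strike $K$. If $q>0$ and $\psi(\xi)>0$, imposing a single date of exercise strictly lowers the value. The condition $\psi(\xi)>0$ holds whenever the put is at or out of the money.*

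**PROPERTY 5.3 (options on untraded assets).** *Let $n$ and $H$ be arbitrary and let $U$ be exponential. Consider an American claim paying $g^+$, where $g(T,\cdot)$ is positive somewhere and $\eta\ne0$ on $\{g>0\}$. Then (29) holds.*

In the markets studied here, and under the stated nondegeneracy conditions, a jump of the exercise boundary before maturity requires exact replication of the gain from waiting from nearby states. The continuous conversion found in [18] therefore does not depend on the planner being excluded from asset markets, or on a reduction to one dimension. It occurs even for an option on a freely traded stock.

Our assumptions leave out power utility and unbounded data, so the model of [18] is not itself a special case. When the payment cannot be hedged, we have proved continuity only for exponential utility. To extend that result to every $U$ satisfying (A2), the main task would be to establish the conclusion of Lemma 4.1.

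## APPENDIX A

### Proof of Proposition 2.1

We use three facts about continuous BMO martingales $L$ ([10], Chapters 2 and 3). The $BMO_1$ and $BMO_2$ norms are equivalent. A bound on either gives $E_\tau\exp(\kappa(\langle L\rangle_T-\langle L\rangle_\tau))\le2$. It also gives $E[\mathcal E(L)_T^p]\le C$ for some $p>1$, where $\mathcal E$ is the stochastic exponential. The constants $\kappa,p,C$ depend only on the bound.

*Reduction to tame policies.* Any policy with $\pi=0$ is tame by (4). Given a policy with finite expected utility, let

$$\tau=\inf\{s:E_sU(\Xi)<U(Z_s-C_0)\}\wedge T,$$

and set $\pi=0$ after $\tau$. By (4), this does not lower $E_\tau U(\Xi)$, and the new policy satisfies the tameness inequality both before and after $\tau$. If the original policy is not tame, the inequality fails at some fixed date on an event of positive probability. Ceasing to trade on that event is a strict improvement. Hence optimal policies are tame.

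*Proof of (ii).* For a tame policy, $E_\tau|U(\Xi)|\le C|U(Z_\tau)|$ at every stopping time. Since $U'/|U|\ge\gamma_0$,

$$E_\tau\exp\big(\gamma_0(\Xi-Z_\tau)^-\big)\le C.$$

Let $Q^0$ be the measure under which $W^\lambda$ is a Brownian motion. Its conditional densities and their reciprocals have bounded conditional moments, since $\lambda$ is bounded. The gain $I=\int\pi\cdot dW^\lambda$ is a $Q^0$-martingale. By (4) and the Cauchy–Schwarz inequality,

$$E^{Q^0}_\tau|I_T-I_\tau|=2E^{Q^0}_\tau(I_T-I_\tau)^-\le C.$$

So $I$ is bounded in BMO under $Q^0$. Returning to $P$ by Cauchy–Schwarz, we get $E_\tau\exp(\kappa\int_\tau^T|\pi|^2ds)\le C$. In particular $E_\tau|\Xi-Z_\tau|\le C$. These constants do not depend on the initial state.

Write $X_s=E_s|U(\Xi)|=X_t\,\mathcal E(L)_s$. By Jensen's inequality, $\log X_s\ge E_s\log|U(\Xi)|$. After localization, this gives

$$\tfrac12E_\tau[\langle L\rangle_T-\langle L\rangle_\tau]\le\log X_\tau-E_\tau\log|U(\Xi)|\le\gamma_1\big(C_0+E_\tau|\Xi-Z_\tau|\big)\le C.$$

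Hence $E|U(\Xi)|^p\le CX_t^p\le C|U(z)|^p$. Since $U'\le\gamma_1|U|$, (ii) follows.

*Existence.* Take a maximizing sequence of tame policies. It is bounded in $L^2(ds\otimes dP)$. By Mazur's lemma, some convex combinations $(\pi^j,q^j)$ converge strongly, and they are still maximizing. The limit has a version $(\pi,q_s)$ that is a policy.

Along a subsequence, $Z^j_T\to Z_T$ almost surely, and $\limsup q^j_T\le q_T$ by monotonicity in $s$. Since $h\ge0$ and $U<0$, Fatou's lemma shows that the limit is optimal. This completes (i).

*Proof of (iii).* Rescale $[t,T]$ to $[0,1]$, so that all initial dates share one Brownian motion. The drift and volatility of $Y$ are multiplied by $T-t$ and $\sqrt{T-t}$, and $t$ becomes a smooth parameter.

Fix an optimal policy from $(\xi,q)$. Use the same rescaled processes $(\sqrt{T-t}\,\pi,\ q_s)$ from the states $\xi\pm v$. The Brownian part of the trading gain is then unchanged. Let $Y^\pm$ be the resulting factors and $\Xi+\Delta_\pm$ the resulting terminal wealths. The usual estimates for stochastic flows give, in every $L^j$,

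$$\sup_s|Y_s^\pm-Y_s|=O(|v|),\qquad \sup_s|Y_s^++Y_s^--2Y_s|=O(|v|^2).$$

Now use (2), (3), part (ii), and the fact that $h$ is Lipschitz and semiconvex. We obtain

$$|\Delta_\pm|\le C\Big(1+\int|\pi|\,ds\Big),\qquad \|\Delta_\pm\|_{L^j}\le C_j|v|,\qquad \|(\Delta_++\Delta_-)^-\|_{L^j}\le C_j|v|^2.$$

By (ii), $\int|\pi|\,ds$ has all exponential moments. Taylor's formula gives

$$U(\Xi+\Delta)\ge U(\Xi)+U'(\Xi)\big(\Delta-\gamma_1e^{\gamma_1|\Delta|}\Delta^2\big).$$

Since $U'(\Xi)$ is bounded in $L^p$, Hölder's inequality yields

$$EU(\Xi+\Delta_\pm)\ge F(\xi,q)-C|v|,\qquad F(\xi+v,q)+F(\xi-v,q)\ge2F(\xi,q)-C|v|^2.$$

These are the Lipschitz and semiconvexity bounds in $\xi$. Finally, for $q'<q$, replacing $q_s$ by $q_s\wedge q'$ changes $\Xi$ by at most $C(q-q')$, by (3). This gives the Lipschitz bound in $q$. ∎

## APPENDIX B

### Proofs of the Results of Section 5

*Proof of Theorem 5.1(i):* Theorem 4.1 gives continuity where $\psi<1$. Lower semicontinuity gives it where $\psi=1$.

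We claim that $q_s\le\psi(\xi_s)$ for all $s<T$. If not, right-continuity and conditioning produce an optimal policy from some state $\xi_0$ with $q_{t_0}>a>\psi(\xi_0)$ for some $a$. By continuity, $\psi<a$ near $\xi_0$, so $V^a=0$ there. Then (21) shows that $q_s\le a$ at the exit time from every small ball around $\xi_0$. This contradicts right-continuity at $t_0$. The claim and monotonicity show that $q_s$ is at most the right side of (29).

Conversely, suppose that $q_s<q$. For almost every $a\in(q_s,q)$ we have $\tau_a\le s$ and $w_{\tau_a}=0$. By (16), $\psi(\xi_{\tau_a})\le q_{\tau_a}\le a$. Letting $a\downarrow q_s$ proves (29). ∎

*Proof of Theorem 5.1(ii):* Use the measure $Q$ of the given optimal policy. Suppose that single-date policies $(\pi^j,q^j)$, with dates $\tau^j$, form a maximizing sequence. We may take them tame.

Let $D^j=\Xi-\Xi^j$. By (14), both $E^QD^j$ and $E^Q[((D^j)^+)^2]$ tend to zero. Hence $D^j\to0$ in $L^1(Q)$. By (12) and (13),

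$$D^j=\int_t^T\big(\pi-\pi^j+(q_s-q^j_s)\zeta\big)\cdot dW^Q+q\,(w_{\tau^j}+A_{\tau^j}).$$

The last term is non-negative and has mean $E^QD^j$. So the stochastic integral tends to zero in $L^1(Q)$, and its quadratic variation tends to zero in probability. Since $q^j_s\in\{0,q\}$, it follows that

$$\zeta^\perp_s=0\quad\text{a.e. on }\{0<q_s<q\}. \tag{30}$$

By (i), with positive probability there is a time interval on which $0<q_s<q$. On it $A=0$, so $w$ has $Q$-drift $c$. If $w$ vanished throughout the interval, then $c$ would vanish there too. But $w_s=0$ implies $\psi(\xi_s)<1$ by (16), and then $c>0$ by Lemma 4.1.

Hence, for some fixed $s$, the event $\{0<q_s<q,\ w_s>0\}$ has positive probability. On it the holding is constant until the next zero of $w$, and up to that time $A=0$ and $\zeta\in H$ by (30). By (12) and Remark 3.3, the state $(s,Y_s)$ is spanned. This is a contradiction. ∎

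In the next two proofs, $Q_j\in\mathcal M$ is the measure under which $W$ has drift $(-\lambda_1,-j)$. Under $Q_j$, we have $Y^2_s\to-\infty$ in probability as $j\to\infty$, for each $s>t$.

*Proof of Property 5.1:* Here $g=h=0$, the income $e$ is the discounted value of $f_1$, and $k$ is that of $f_2-f_1$. Thus $\eta\equiv0$, $c=-k$, and (N2) holds everywhere.

Let $\underline w$ be the value of waiting when $f_2$ is replaced by $\inf f_2$. It is the same under all $Q\in\mathcal M$, because $Y^1$ has the same Markov dynamics under all of them. By bounded convergence, $w^{Q_j}\to\underline w$. If $\underline w>0$, an optimal stopping time for $\underline w$ earns strictly more with $f_2$, so $w^Q>\underline w$ for every $Q$. The lower arbitrage bound is therefore either zero or not attained. By Remark 3.1 no state is spanned, and Theorem 5.1(i) applies.

Suppose that $q_t>0$ and that nothing is converted during $(t,T)$. By Lemma 3.1, $A_T=0$, so $E_s^Q\int_s^Tk\,du=w_s\ge0$. Dividing by $T-s$ and letting $s\uparrow T$ gives $f_2(Y^2_T)\ge f_1(Y^1_T)$ almost surely. This is false when $\sup f_1>\inf f_2$, since $Y_T$ has full support. So Theorem 5.1(ii) applies. ∎

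*Proof of Property 5.2:* Let $\chi$ be smooth and non-decreasing, equal to the identity on $[-1,\infty)$ and constant on $(-\infty,-2]$. Take

$$k=0,\qquad g=\chi(Ke^{-rs}-S),\qquad h=g(T,\cdot)^-.$$

Exercising a put whose payoff is zero is strictly worse than keeping it until $T$. These data therefore give the same values and optimal policies as the put.

We have $\eta\equiv0$. Where $g\le0$, every $w^Q$ is positive, so $\psi=1$ by Remark 3.2. Where $g>0$, we have $c=rKe^{-rs}>0$, so (N1) holds.

Let $\underline\nu=\inf\nu$, and let $\Pi(s,S)$ be the discounted Black–Scholes price of the American put with volatility $\underline\nu$. This function is positive before $T$. In its continuation region it is smooth, with $\Pi_s+\frac12\underline\nu^2S^2\Pi_{SS}=0$ and $\Pi_{SS}>0$ ([15], Section 25).

We have $E^{Q_j}\int_t^T(\nu-\underline\nu)^2ds\to0$. So the expected uniform distance between $S$ and the Black–Scholes stock price driven by the same Brownian motion tends to zero. Hence $g+w^{Q_j}\to\Pi$.

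Suppose that a state is spanned, with measure $Q$. By Remark 3.1, $g<g+w^Q\le\Pi$, so the state lies in the Black–Scholes continuation region. Until it leaves that region, $\Pi(s,S_s)$ has the strictly positive $Q$-drift $\frac12(\nu^2-\underline\nu^2)S^2\Pi_{SS}$. Stopping on exit gives $g+w^Q>\Pi$, a contradiction. So no state is spanned, and Theorem 5.1(i) applies.

If $q_t>0$ and nothing is exercised during $(t,T)$, then $A_T=0$, and

$$g(s,Y_s)\le E^Q_s(Ke^{-rT}-S_T)^+\le Ke^{-rT}.$$

For $t<s<T$, this fails when $S_s<K(e^{-rs}-e^{-rT})$, an event of positive probability. So Theorem 5.1(ii) applies. ∎

*Proof of Property 5.3:* Take $k=0$ and $h=g(T,\cdot)^-$, as above. Since $Y_T$ has full support, every $w^Q$ is positive where $g\le0$. By Remark 3.2, $\psi<1$ only where $g>0$, and (N3) holds there. Theorem 5.1(i) applies. ∎
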